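# Approximate stabilization by dominated actions: the target projection dynamic and the index in two-player games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the target projection dynamic, a regular equilibrium of a two-player game is asymptotically stable only if it is strict. We determine how far this can be improved by adding actions that are strictly dominated by mixed strategies. Such actions can make the dynamic carry a fixed neighborhood of a regular equilibrium into an arbitrarily small one, and keep it there, if and only if the equilibrium has index $+1$. One finite set of new actions, depending on the game, works for all regular equilibria of index $+1$ at once. If these actions are dominated by a small margin $\varepsilon$, the long-run error is $O(\varepsilon)$. The result covers the uniform equilibrium of the $s\times s$ pure coordination game with $s\ge3$ odd, where $4(s-1)$ new actions suffice and at least $s$ are needed.

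## 1. Introduction

Mixed equilibria are hard to learn. A player in such an equilibrium is indifferent between the actions he uses, and most adjustment processes circle around the equilibrium or move away from it. This paper examines the problem for the *target projection dynamic* (TPD) of Friesz et al. (1994) and Sandholm (2005).

Tsakas and Voorneveld (2009) derive the TPD from optimization under a status-quo bias. They prove that strict equilibria are asymptotically stable (their Proposition 4.2), and that solutions near a completely mixed equilibrium of a two-player zero-sum game keep their distance from it (their Corollary 4.1). They also show that an action dominated by a large gap is eliminated. One dominated by a small gap need not be (Hofbauer and Sandholm, 2011).

Among regular equilibria of two-player games, asymptotic stability cannot be pushed beyond the strict ones (Proposition 2.1). Suppose, however, that we tolerate an arbitrarily small error and give the players some additional actions, each strictly dominated by a mixed strategy. This changes neither the learning rule nor the set of equilibria. We show that the limit of what can then be learned is set by the index.

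> SUFFICIENCY: every two-player game has an extension by actions dominated with a small margin $\varepsilon$ in which each regular equilibrium of index $+1$ attracts a neighborhood, independent of $\varepsilon$, to within distance $O(\varepsilon)$ (Theorem 3.2).
>
> NECESSITY: no extensions by dominated actions achieve this for a regular equilibrium of index $-1$ (Proposition 3.1).

We also establish limits on the construction.

- At a linearly unstable equilibrium, the error in our extension is of order exactly $\varepsilon$ from almost every nearby initial state. At a hyperbolic mixed equilibrium, the dominated actions survive along almost all of these solutions (Proposition 4.1).
- The construction uses $4(s-1)$ new actions for an equilibrium with supports of size $s$. In pure coordination games, at least $s$ are needed (Proposition 4.2).

Index $+1$ is known to be necessary for asymptotic stability of a regular equilibrium (Demichelis and Germano, 2000; Demichelis and Ritzberger, 2003). Our necessity proof is a routine variant of that argument, and the contribution is the converse. Earlier converses are of two kinds.

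The first kind is static. Von Schemde and von Stengel (2008) and Govindan et al. (2023) show that a regular equilibrium has index $+1$ if and only if it can be made unique by adding inferior replies. Uniqueness does not imply that play approaches the equilibrium.

The second kind chooses the dynamic to suit the game. Du (2026) shows that, in generic symmetric two-player games, each equilibrium of index $+1$ is asymptotically stable under some myopic adjustment dynamic. Without an index condition, Toonsi and Shamma (2026) stabilize regular completely mixed equilibria by designing learning rules with auxiliary state variables. These results give exact convergence, whereas ours is approximate. In return, our dynamic is fixed in advance, has no auxiliary states, and requires no genericity beyond regularity. The probabilities of dominated actions take over the role of the auxiliary states.

In particular, we cover the uniform equilibrium of the $3\times3$ coordination game. This is Hofbauer's example of an equilibrium with index $+1$ that is unstable under all payoff-improving dynamics (see Govindan et al., 2023, Section 1).

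That dominated strategies can steer a learning process was observed by Myatt and Wallace (2000) and Kim and Wong (2010), who study stochastic selection among strict equilibria. Our extension depends on the payoffs of both players, so there is no conflict with Hart and Mas-Colell (2003).

Section 2 fixes notation and states a matrix factorization. Section 3 contains the characterization and its proof. Section 4 treats unstable equilibria and coordination games.

## 2. Notation and preliminaries

### 2.1. Games, extensions, and the dynamic

Throughout, $G$ is a finite two-player game with action sets $A_i$ and mixed strategy sets $\Delta_i$, and $\Delta=\Delta_1\times\Delta_2$. The vector $U_i(\alpha)\in\mathbb R^{A_i}$ of payoffs to player $i$'s actions is a linear function of $\alpha_{-i}$. We regard $U=(U_1,U_2)$ as a linear map on $\mathbb R^{A_1}\times\mathbb R^{A_2}$. Norms are Euclidean norms and the induced operator norms, $\mathbf 1$ is a vector of ones, and $[t]_+=\max\{t,0\}$.

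Let $P$ be the nearest-point projection on $\Delta$. The TPD is

$$\dot\alpha=B(\alpha)-\alpha,\qquad B(\alpha):=P[\alpha+U(\alpha)].\tag{1}$$

We call $B(\alpha)$ the *target*. We use the following facts from Tsakas and Voorneveld (2009, Proposition 2.2 and Theorem 3.2). The vector field (1) is Lipschitz continuous and leaves $\Delta$ forward invariant, and its rest points are the Nash equilibria. The map $P$ is Lipschitz continuous, and

$$P[z]_a=[z_a+\lambda_i(z)]_+\qquad(a\in A_i),\tag{2}$$

where $\lambda_i(z)$ is the unique number that makes these coordinates sum to one. Since $\lambda_i(z)=\max_{a\in A_i}P[z]_a-\max_{a\in A_i}z_a$, the function $\lambda_i$ is Lipschitz continuous too.

An *extension* of $G$ is a game obtained by adding finitely many actions, each of which is strictly dominated in the larger game by a mixture of the player's old actions. Payoffs at old action profiles are unchanged. We identify $\Delta$ with a face of the new strategy space. An extension has the same Nash equilibria as $G$.

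### 2.2. Regular equilibria and their index

Let $\alpha^*$ be an equilibrium with supports $S_1,S_2$. Let $T_i$ be the space of vectors in $\mathbb R^{A_i}$ that vanish outside $S_i$ and sum to zero. Let $\Pi$ be the orthogonal projection on $T=T_1\times T_2$, and define

$$J:T\to T,\qquad Jv=\Pi U(v).$$

The equilibrium is *regular* if every action outside the supports is an inferior reply and $J$ is invertible. Since $J$ maps $T_1$ into $T_2$ and $T_2$ into $T_1$, both spaces then have the same dimension $m$. The equilibrium is strict if and only if $m=0$.

The *index* of a regular equilibrium is $\operatorname{sign}\det(-J)=\operatorname{sign}\det J$, with value $+1$ if $m=0$. This is the usual index (Gül et al., 1993). Regularity and the index are unaffected by passing to an extension.

The difference of two equilibria with the same supports lies in the kernel of $J$. Hence a regular equilibrium is determined by its supports, and there are finitely many of them.

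**Proposition 2.1.** *Let $\alpha^*$ be regular. At every state $\alpha=\alpha^*+v$ whose target has supports $S_1,S_2$, and in particular near $\alpha^*$, the TPD is*

$$\dot v=\Pi(v+U(v))-v.\tag{3}$$

*The eigenvalues of this linear system are those of $J$ and possibly $-1$. The equilibrium is asymptotically stable if and only if it is strict.*

**Proof.** If the target has supports $S_1,S_2$, then $B(\alpha)-\alpha^*\in T$. By (2) and $\Pi U(\alpha^*)=0$, this vector equals $\Pi(v+U(v))$.

At $z=\alpha^*+U(\alpha^*)$, the number $z_a+\lambda_i(z)$ is positive on $S_i$ and negative outside it. By continuity, (3) holds near $\alpha^*$.

The right-hand side of (3) acts as $J$ on $T$ and as $-I$ modulo $T$. If $m=0$, all eigenvalues equal $-1$. If $m\ge1$, then $J$ has trace zero, so the flow on $T$ is not asymptotically stable. $\square$

### 2.3. A factorization

The sign of the index enters our construction only through the next result, whose proof is in the Appendix.

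**Proposition 2.2.** *Let $\alpha^*$ be regular with index $+1$ and $m\geq1$, and let $\delta>0$. There are bases of $T_1$ and $T_2$, and $2m\times2m$ matrices $\Omega,D,H$, such that the matrix of $J$ in these bases satisfies:*

*(i) $J=\Omega D$, where $\Omega$ is skew-symmetric with zero $m\times m$ diagonal blocks, and $D$ is upper triangular with positive diagonal;*

*(ii) $H$ is diagonal, and $\|D\|$, $\|H\|$ and $\|J-\Omega H\|$ are at most $\delta$.*

## 3. Stabilization by dominated actions

**Definition 3.1.** An equilibrium $\alpha^*$ of $G$ is ***stabilizable*** if there is a $\rho>0$ with the following property. For every $\theta>0$, there are an extension of $G$ and a time $\bar t$ such that every solution of the TPD in the extension with $\|\alpha(0)-\alpha^*\|\le\rho$ satisfies $\|\alpha(t)-\alpha^*\|\le\theta$ for all $t\ge\bar t$.

The initial state may put positive probability on the new actions, and no exceptional initial states are allowed.

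**Theorem 3.1.** *A regular equilibrium of a two-player game is stabilizable if and only if it has index $+1$.*

Necessity follows from Proposition 3.1 below. Sufficiency follows from a more precise statement.

**Theorem 3.2.** *For every two-player game $G$, there are constants $\rho,K>0$ and extensions $G_\varepsilon$, $0<\varepsilon\le\rho$, with the following properties.*

*(i) For each regular equilibrium of index $+1$ with supports of size $s$, each player receives $2(s-1)$ new actions. The games $G_\varepsilon$ differ only in a fee $\varepsilon$ that a player pays for using a new action.*

*(ii) Let $\alpha^*$ be a regular equilibrium of index $+1$. Every solution of the TPD in $G_\varepsilon$ with $r:=\|\alpha(0)-\alpha^*\|\le\rho$ satisfies*

$$\|\alpha(t)-\alpha^*\|\le K(r+\varepsilon)\ \text{ for }t\ge0,\qquad\|\alpha(t)-\alpha^*\|\le K\varepsilon\ \text{ for }t\ge K(1+r/\varepsilon).$$

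Changing the weight of the status-quo bias amounts to rescaling payoffs. Both theorems therefore hold for each member of the parametric family of Tsakas and Voorneveld (2009), with extensions that depend on the parameter.

The idea is as follows. For its owner, a new action is a slightly costly copy of a mixed strategy. It gains probability while that strategy does well, and so it records recent payoffs. Its effect on the opponent can be chosen freely, and we use this freedom to turn the local motion into a fast rotation governed by $\Omega$.

The fee pushes the probabilities of the new actions towards zero, where the projection damps the rotation. Each such contact with the boundary also shifts the center of rotation. The triangular form of $D$ ensures that these shifts bring the center back to the equilibrium.

### 3.1. The index is an obstruction

We use the fixed point index of continuous self-maps of a compact convex set, with its normalization, homotopy, excision, and commutativity properties (Granas and Dugundji, 2003, §12).

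**Proposition 3.1.** *Let $\alpha^*$ be regular, let $0<\theta<\rho$, and let $\alpha^*$ be the only equilibrium within distance $\theta$ of $\alpha^*$. Suppose that, in some extension and for some $\bar t>0$, every solution starting within $\rho$ of $\alpha^*$ is within $\theta$ of $\alpha^*$ at all times $t\ge\bar t$. Then $\alpha^*$ has index $+1$.*

**Proof.** Let $\mathcal O$ be the relatively open ball of radius $\rho$ around $\alpha^*$ in the extended strategy space, and let $\varphi_t$ be the flow. The only equilibrium in the closure of $\mathcal O$ is $\alpha^*$.

The linear homotopy from $\varphi_{\bar t}$ to the constant map $\alpha^*$ has no fixed point on the relative boundary $\partial\mathcal O$. Hence $\varphi_{\bar t}$ has index $1$ on $\mathcal O$. No $\varphi_t$ with $t>0$ has a fixed point on $\partial\mathcal O$, since such a point would return to $\partial\mathcal O$ at arbitrarily late times. So every $\varphi_t$ with $t>0$ has index $1$.

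On $\partial\mathcal O$, the norm of $B(\alpha)-\alpha$ is bounded away from zero, and $\varphi_t(\alpha)=\alpha+t(B(\alpha)-\alpha)+O(t^2)$ uniformly. For small $t$, the linear homotopies from $\varphi_t$ to $(1-t)\mathrm{id}+tB$, and from there to $B$, thus have no fixed points on $\partial\mathcal O$. Hence $B$ has index $1$ at $\alpha^*$.

By Proposition 2.1, $B$ maps a neighborhood of $\alpha^*$ into the face with supports $S_1,S_2$. On that face it is locally $\alpha^*+v\mapsto\alpha^*+v+Jv$. By commutativity, its index is $\operatorname{sign}\det(-J)$. $\square$

Regular equilibria are isolated by (3), so this proves necessity in Theorem 3.1.

### 3.2. An auxiliary system

We first analyze the system that will describe the targets in $G_\varepsilon$.

Fix $m\ge1$ and put $d=2m$. Assign the indices $j\le m$ to player 1 and the indices $m<j\le d$ to player 2. Label the coordinates of $\mathbb R^{2d}$ by $h\in\{j+,j-:1\le j\le d\}$, and assign $j\pm$ to the same player as $j$. Define $E:\mathbb R^d\to\mathbb R^{2d}$ and $\Gamma:\mathbb R^{2d}\to\mathbb R^{2d}$ by

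$$(Eq)_{j\pm}=\pm\frac{q_j}{\sqrt2},\qquad(\Gamma^{-1}\eta)_h=\eta_h+\frac1{m+1}\sum_{h'}\eta_{h'},$$

where the sum runs over the $2m$ labels of the player who owns $h$. The matrix $\Gamma$ is symmetric, with eigenvalues $1$ and $\gamma=\frac{m+1}{3m+1}\in(\frac13,\frac12]$. Moreover,

$$E^\top E=I,\qquad E^\top\mathbf 1=0,\qquad\Gamma E=E,\qquad\Gamma\mathbf 1=\gamma\mathbf 1.$$

Each $\zeta\in\mathbb R^{2d}$ has a unique decomposition

$$\zeta=\eta-\Gamma\mu,\qquad\eta\ge0,\quad\mu\ge0,\quad\langle\eta,\mu\rangle=0.\tag{4}$$

Indeed, (4) says that $\eta$ is the projection of $\zeta$ on the nonnegative orthant for the inner product defined by $\Gamma^{-1}$. In particular, $\eta$ and $\mu$ are Lipschitz functions of $\zeta$.

Given matrices as in Proposition 2.2, put $L=\Omega(I+H)$ and $F=L-J$, and consider

$$\dot x=q,\qquad\dot\zeta=\Gamma(\mu-\varepsilon\mathbf 1)+Eq,\qquad\text{where }q=Jx+FE^\top\eta.\tag{5}$$

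The right-hand side is globally Lipschitz in $(x,\zeta)\in\mathbb R^d\times\mathbb R^{2d}$. Solutions are therefore unique and exist for all $t\in\mathbb R$.

**Proposition 3.2.** *For each $m\geq1$ there is a $\delta\in(0,\frac12]$ with the following property. If $J$ is invertible and $J,\Omega,D,H$ satisfy (i) and (ii) of Proposition 2.2, there is a $K$ such that, for every $\varepsilon>0$, every solution of (5) satisfies*

$$\|(x,\zeta)(t)\|\le K(r+\varepsilon)\ \text{ for }t\ge0,\qquad\|(x,\zeta)(t)\|\le K\varepsilon\ \text{ for }t\ge K(1+r/\varepsilon),$$

*where $r=\|(x,\zeta)(0)\|$.*

**Proof.** Constants $C$ depend only on $m$. Constants $K,K_1,K_2,\dots$ may also depend on the matrices, but not on $\varepsilon$ or the solution. The values of $C$ and $K$ may change from line to line. We impose finitely many upper bounds on $\delta$, each depending only on $m$. All functions of time that we differentiate are locally Lipschitz, and statements about derivatives hold almost everywhere.

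STEP 1: THE CENTER OF ROTATION. Define

$$e=E^\top\zeta-x,\qquad n=(I+H)^{-1}De,\qquad c_{j\pm}=\sqrt2\,[\pm n_j]_+.$$

Then $c\ge0$ and $E^\top c=n$. For each $j$, at least one of $c_{j+},c_{j-}$ is zero. We regard $c$ as the center around which $\zeta$ rotates. Put

$$w=E^\top(\zeta-c),\quad\nu=\|\zeta-c\|,\quad y=\langle\mathbf 1,\zeta-c\rangle,\quad p=E^\top\mu,\quad\sigma=\langle\mathbf 1,\mu\rangle.$$

Note that $\|w\|\le\nu$ and $\|p\|\le\|\mu\|\le\sigma$. By (5),

$$\dot e=p,\qquad\|\dot n\|\le2\delta\sigma,\qquad\|\dot c\|\le3\delta\sigma,\qquad\dot w=q+p-\dot n.\tag{6}$$

Since $E^\top\eta=E^\top\zeta+p$ and $Je=Ln$,

$$q=Lw+Fp=\Omega u-(J-\Omega H)p,\qquad\text{where }u=w+p+Hw.\tag{7}$$

Also, $\dot y=\gamma\sigma-2d\gamma\varepsilon-\langle\mathbf 1,\dot c\rangle$. For small $\delta$ this gives

$$\dot y\ge\sigma/4-d\varepsilon.\tag{8}$$

STEP 2: AN ENERGY ESTIMATE. We use a Fenchel coupling (cf. Mertikopoulos and Sandholm, 2016), taken relative to the moving center:

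$$W_0=\tfrac12\langle\eta-c,\Gamma^{-1}(\eta-c)\rangle+\langle c,\mu\rangle\ge0,\qquad W=W_0+\tfrac12\langle w,Hw\rangle.$$

By (4), $2W_0=\langle\zeta-c,\Gamma^{-1}(\zeta-c)\rangle-\langle\mu,\Gamma\mu\rangle$. Thus

$$\|\eta-c\|^2\le2W_0\le3\nu^2,\qquad\|\mu\|\le3\nu.\tag{9}$$

Furthermore, $y=\langle\mathbf 1,\eta-c\rangle-\gamma\sigma$ and $\nu\le\|\eta-c\|+\sigma$. Hence

$$y\le2\sqrt{dW_0},\qquad\nu\le C(\sqrt{W_0}+|y|).\tag{10}$$

If $\eta_h(t)>0$, then $\mu_h$ vanishes near $t$. So $\langle\eta,\dot\mu\rangle=0$. Using $\Gamma^{-1}\dot\eta=\mu+\dot\mu-\varepsilon\mathbf 1+Eq$ and $E^\top(\eta-c)=w+p$, we obtain

$$\dot W_0=-\langle c,\mu\rangle-\varepsilon(y+\gamma\sigma)+\langle w+p,q\rangle-\langle\dot c,\Gamma^{-1}(\zeta-c)\rangle.$$

Adding $\langle Hw,\dot w\rangle$ and using (6) yields $\dot W\le-\varepsilon y+\langle u,q\rangle+C\delta\nu\sigma$. Since $\Omega$ is skew-symmetric and $\|u\|\le5\nu$, equation (7) gives $\langle u,q\rangle\le5\delta\nu\sigma$. Therefore

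$$\dot W\le-\varepsilon y+C\delta\nu\sigma.\tag{11}$$

The constant here does not depend on the size of $\Omega$.

STEP 3: A LOWER BOUND ON $y$. We show that there are $\ell,K_1>0$, depending on the matrices, such that

$$y(t)\ge\frac{\nu(t)}4-K_1Q(t),\qquad\text{where }Q(t)=\varepsilon+\int_{t-\ell}^t\sigma.\tag{12}$$

The matrix $L$ is similar to the invertible skew-symmetric matrix $(I+H)^{1/2}\Omega(I+H)^{1/2}$. The flow $\exp(\tau L)$ preserves $\langle v,(I+H)v\rangle$, so $\|\exp(\tau L)v\|\ge\|v\|/2$. Its entries are combinations of $\cos\omega_k\tau$ and $\sin\omega_k\tau$ for finitely many $\omega_k>0$.

Let $\psi$ be the convolution of the uniform distributions on the intervals $[-2\pi/\omega_k,0]$. It has a bounded density, is supported on an interval $[-\ell,0]$, and satisfies $\int\exp(\tau L)\,d\psi(\tau)=0$.

Fix $t$ and write $\zeta(t)-c(t)=Ew(t)+b$. Then $E^\top b=0$, so $b_{j+}=b_{j-}=:b_j$ and $y(t)=2\sum_jb_j$. By (5)–(7),

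$$\|\dot w-Lw\|\le K\sigma,\qquad\Big\|\frac{d}{dt}(\zeta-Ew)\Big\|\le K(\sigma+\varepsilon).$$

Variation of constants gives, for $\tau\in[-\ell,0]$,

$$\|\zeta(t+\tau)-c(t)-b-E\exp(\tau L)w(t)\|\le KQ(t).$$

For each $j$, choose $h\in\{j+,j-\}$ with $c_h(t)=0$, and set

$$f_j(\tau)=b_j+(E\exp(\tau L)w(t))_h.$$

By (4), $\zeta_h\ge-\sigma$ at all times. Hence $[-f_j(\tau)]_+\le\sigma(t+\tau)+KQ(t)$. Since $\int f_j\,d\psi=b_j$ and $|f_j|=f_j+2[-f_j]_+$,

$$Z:=\sum_j\int|f_j|\,d\psi\le\frac{y(t)}2+KQ(t).$$

On the other hand, $\sum_j|b_j|\le Z$, and

$$\frac{\|w(t)\|}{2\sqrt2}\le\sum_j\int|f_j-b_j|\,d\psi\le2Z.$$

Thus $\nu(t)\le\|b\|+\|w(t)\|\le5\sqrt2\,Z\le8Z$. This proves (12).

STEP 4: THE ROTATION IS DAMPED. Let $\kappa=1/(96d)$. For a constant $\Lambda\ge1$ to be chosen below, define

$$\Phi=\sqrt{2W+\kappa^2y^2+\Lambda^2\varepsilon^2},\qquad\Psi=\Phi-\kappa y.$$

By (10), $\nu^2\le C(W_0+\kappa^2y^2/2)$. So for small $\delta$ we have $|\langle w,Hw\rangle|\le W_0+\kappa^2y^2/2$. The expression under the root is then at least $W_0+\kappa^2y^2/2+\Lambda^2\varepsilon^2$. Together with (9) and (10), this gives

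$$\Lambda\varepsilon\le\Phi\le2\nu+\Lambda\varepsilon,\qquad\nu\le C\Phi,\qquad\Phi/2\le\Psi\le3\Phi,\tag{13}$$

with $C$ independent of $\Lambda$.

Differentiation gives $\Phi\dot\Psi=\dot W-\kappa\Psi\dot y$. By (8) and (11)–(13),

$$\dot\Psi\le-\frac{\varepsilon\nu}{4\Phi}+\frac{K_1Q}\Lambda+C\delta\sigma-\frac{\kappa\sigma}8+3d\kappa\varepsilon.$$

Take $\delta$ so small that $C\delta\le\kappa/16$. If $\Phi\ge2\Lambda\varepsilon$, then $\nu\ge\Phi/4$ by (13), and consequently

$$\dot\Psi\le-\frac\varepsilon{32}-\frac{\kappa\sigma}{16}+\frac{K_1Q}\Lambda.$$

To absorb the last term, put

$$V(t)=\Psi(t)+\frac{K_1}\Lambda\int_{t-\ell}^t(\tau-t+\ell)\,\sigma(\tau)\,d\tau.$$

The integral has derivative $\ell\sigma+\varepsilon-Q$. Fix $\Lambda$, depending on $K_1$ and $\ell$, so large that

$$\dot V\le-\frac\kappa{32}(\varepsilon+\sigma)\qquad\text{whenever }\Phi\ge2\Lambda\varepsilon.\tag{14}$$

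By (5)–(7) and (9), $|\dot\nu|\le K(\nu+\varepsilon)$. Gronwall's inequality and (9) then give $\sigma(\tau)\le K(\nu(t)+\varepsilon)$ for $\tau\in[t-\ell,t]$. Hence $V$, $\Phi$ and $\nu+\varepsilon$ are within constant factors $K$ of each other. In particular, there is a $K_2$ such that the inequality in (14) holds whenever $V\ge K_2\varepsilon$.

Let $t_0$ be the first nonnegative time at which $V\le K_2\varepsilon$. The function $V$ decreases on $[0,t_0]$ and does not exceed $K_2\varepsilon$ afterwards. Integrating (14) gives $\varepsilon t_0+\int_0^{t_0}\sigma\le KV(0)\le K(r+\varepsilon)$. Since $\|\dot e\|\le\sigma$, we conclude that

$$t_0\le K(1+r/\varepsilon),\qquad\nu+\|e\|\le K(r+\varepsilon)\ \text{ on }[0,t_0],\qquad\nu\le K\varepsilon\ \text{ on }[t_0,\infty).\tag{15}$$

STEP 5: THE CENTER RETURNS. Let $\sigma_j=\mu_{j+}+\mu_{j-}$, and take $t_0\le t_1\le t_2$. By (8) and (15),

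$$\int_{t_1}^{t_2}\sigma\le4d\varepsilon(t_2-t_1)+K\varepsilon.$$

Using (6) and (15), it follows that $\|\zeta(t_2)-\zeta(t_1)\|\le C\delta\varepsilon(t_2-t_1)+K\varepsilon$. By (5), the function $(\Gamma^{-1}\zeta)_{j+}+(\Gamma^{-1}\zeta)_{j-}$ has derivative $\sigma_j-2\varepsilon$. For small $\delta$, therefore,

$$\int_{t_1}^{t_2}\sigma_j\ge\varepsilon(t_2-t_1)-K\varepsilon.\tag{16}$$

After time $t_0$ we have $\|\eta-c\|\le K_3\varepsilon$ by (9). If $n_j>K_3\varepsilon$, then $\eta_{j+}>0$, so $\mu_{j+}=0$ and $\dot e_j=-\sigma_j/\sqrt2$. Likewise, $n_j<-K_3\varepsilon$ implies $\dot e_j=\sigma_j/\sqrt2$.

The matrix $(I+H)^{-1}D$, which maps $e$ to $n$, is upper triangular with positive diagonal. Hence there is a $K_4$ such that, after time $t_0$,

$$\frac d{dt}|e_j|=-\frac{\sigma_j}{\sqrt2}\qquad\text{whenever}\qquad|e_j|>K_4\Big(\varepsilon+\sum_{k>j}|e_k|\Big).\tag{17}$$

We claim, for $j=d,d-1,\dots,1$, that $|e_j|\le K(r+\varepsilon)$ for all $t\ge0$ and that $|e_j|\le K\varepsilon$ for $t\ge K(1+r/\varepsilon)$.

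Suppose this holds for all $k>j$. The threshold in (17) is then always at most $K(r+\varepsilon)$, and $|e_j|$ cannot increase while above it. With (15), this gives the first bound. After a time $K(1+r/\varepsilon)$, the threshold is at most $K_5\varepsilon$. By (16) and (17), $|e_j|$ is at most $K_5\varepsilon$ within a further time $K(1+r/\varepsilon)$, and it cannot exceed this level again. This proves the claim.

Finally, $\|(x,\zeta)\|\le K(\nu+\|e\|)$, so the claim and (15) complete the proof. $\square$

### 3.3. The extension

**Proof of Theorem 3.2.** CONSTRUCTION. Do the following for each regular equilibrium $\alpha^*$ of index $+1$ with $m\ge1$. Apply Proposition 2.2 with the $\delta$ of Proposition 3.2, and let $R:T\to\mathbb R^d$ be the resulting coordinate map. We now write $J$ for the matrix in these coordinates.

Write $(Rv)_j=\langle r_j,v\rangle$, where $r_j\in T_i$ if $j$ belongs to player $i$. This formula also defines $Rv$ for vectors outside $T$, while $R^{-1}$ denotes the inverse with values in $T$. Let $\bar\alpha_i$ be the uniform distribution on $S_i$.

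Multiplying $R$ by a positive constant does not change the matrix $J$. We may therefore assume that

$$\pi_{j\pm}=\bar\alpha_i\pm r_j/\sqrt2$$

are mixed strategies with support $S_i$.

For each label $h$ of player $i$, give that player a new action $h$. Let $g_h$ be the image under $R^{-1}$ of column $h$ of $FE^\top$. Since $F$ has zero diagonal blocks, $g_h\in T_{-i}$. Payoffs are defined by two rules.

1. Against $h$, an old action $a$ of the opponent earns its payoff against $\bar\alpha_i$, plus $(g_h)_a$.
2. Against any old or new action $a$ of the opponent, $h$ earns the payoff of $\pi_h$ against $a$, minus $\varepsilon$. A further $1$ is subtracted if $a$ is an old action outside $S_{-i}$.

Applied to all new actions, these rules define $G_\varepsilon$ for every $\varepsilon\ge0$. For $\varepsilon>0$, action $h$ is strictly dominated by $\pi_h$ with a gap of at least $\varepsilon$. This proves (i). Write $\hat U$ for the payoff map of $G_\varepsilon$.

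LOCALIZATION. Fix a regular equilibrium $\alpha^*$ of index $+1$. In $G_0$, the new actions introduced for $\alpha^*$ are best replies to it.

A new action of player $i$ introduced for another equilibrium, with supports $S_1',S_2'$, is an inferior reply. Otherwise Rule 2 would force $S_i'\subseteq S_i$ and $S_{-i}\subseteq S_{-i}'$. As $|S_1|=|S_2|$ and $|S_1'|=|S_2'|$, the supports would coincide, and so would the equilibria.

Put $z=\alpha+\hat U(\alpha)$ and $\beta=P[z]$. At $\alpha=\alpha^*$ and $\varepsilon=0$, the number $z_a+\lambda_i(z)$ is positive on $S_i$, zero on the new actions for $\alpha^*$, and negative on all other actions. Hence there is a $\rho_1>0$ such that, if $\|\alpha-\alpha^*\|\le\rho_1$ and $\varepsilon\le\rho_1$, the target is positive on $S_1,S_2$ and vanishes on all those other actions.

If $m=0$, this means that $\beta=\alpha^*$. Then $\|\alpha(t)-\alpha^*\|=r\exp(-t)$, and (ii) follows. Assume from now on that $m\ge1$.

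REDUCTION TO (5). Since $\hat U$ is linear, (1) implies

$$\dot z=\beta+\hat U(\beta)-z.\tag{18}$$

This change of variables is familiar from firing-rate models; see Miller and Fumarola (2012).

While $\|\alpha-\alpha^*\|\le\rho_1$, define, for the new actions $h$ belonging to $\alpha^*$,

$$\eta_h=\beta_h=[z_h+\lambda_i]_+,\qquad\mu_h=[-z_h-\lambda_i]_+,\qquad\zeta=\eta-\Gamma\mu,\qquad x=R(\beta-\alpha^*).$$

Then (4) holds. Let $M_i$ be the sum of $\eta_h$ over player $i$'s labels. On the old actions,

$$\beta_i=\alpha_i^*+(R^{-1}x)_i-M_i\bar\alpha_i.\tag{19}$$

By Rule 1, the payoff vector of the old actions against $\beta$ is $U(\alpha^*)+U(R^{-1}x)+\sum_h\eta_hg_h$. Thus

$$R\hat U(\beta)=Jx+FE^\top\eta=q.$$

On $S_i$, the vector $\beta-z$ is constant and equal to $\lambda_i$. So $R\beta=Rz$, and (18) gives $\dot x=q$.

Averaging over $S_i$ gives $\langle\bar\alpha_i,z\rangle+\lambda_i=(1-M_i)/(m+1)$. For a label $h$ of player $i$, therefore,

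$$z_h-\langle\bar\alpha_i,z\rangle=\eta_h-\mu_h+\frac{M_i-1}{m+1}=(\Gamma^{-1}\zeta)_h-\frac1{m+1}.$$

By (18) and Rule 2, the derivative of the left-hand side is

$$\mu_h+\langle\pi_h-\bar\alpha_i,\hat U(\beta)\rangle-\varepsilon=\mu_h+(Eq)_h-\varepsilon.$$

The additional penalty in Rule 2 does not appear, because $\beta$ vanishes on the old actions outside the supports. Since $\Gamma E=E$, the pair $(x,\zeta)$ solves (5).

CONCLUSION. The pair $(x,\zeta)$ is a Lipschitz function of $(\alpha,\varepsilon)$ that vanishes at $(\alpha^*,0)$. Its initial norm is thus at most $K(r+\varepsilon)$.

As long as $\|\alpha-\alpha^*\|\le\rho_1$, Proposition 3.2 and (19) give $\|\beta-\alpha^*\|\le K(r+\varepsilon)$. By (1), $\alpha(t)$ is a weighted average of $\alpha(0)$ and past targets, so $\|\alpha-\alpha^*\|\le K(r+\varepsilon)$ as well. Choose $\rho<\rho_1$ with $2K\rho<\rho_1$. If $r,\varepsilon\le\rho$, the solution never reaches distance $\rho_1$, and these bounds hold for all $t\ge0$.

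Proposition 3.2 now gives $\|\beta-\alpha^*\|\le K\varepsilon$ from some time $t_1\le K(1+r/\varepsilon)$ onwards. For $t\geq t_1$, it follows that

$$\|\alpha(t)-\alpha^*\|\le K(r+\varepsilon)\exp(t_1-t)+K\varepsilon.$$

This is at most $2K\varepsilon$ once $t\ge t_1+r/\varepsilon$. There are finitely many regular equilibria, so the same $\rho$ and $K$ can be used for all those of index $+1$. $\square$

**Remark 3.1.** The effect does not rely on exact ties between payoffs. Fix $\varepsilon\le\rho$ with $2K\varepsilon\le\rho$, and put $\bar t=K(1+\rho/\varepsilon)$. By continuous dependence, in every game sufficiently close to $G_\varepsilon$, solutions starting within $\rho$ of $\alpha^*$ are within $2K\varepsilon$ of it throughout $[\bar t,2\bar t]$. By iteration, they remain so for all $t\ge\bar t$. $\triangleleft$

## 4. Special classes of games

### 4.1. Games with a linearly unstable equilibrium

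The new actions leave the dynamic unchanged very close to the equilibrium. If the equilibrium is unstable, solutions therefore keep moving away from it and being brought back.

**Proposition 4.1.** *Let $\alpha^*$ be a regular equilibrium of index $+1$ that is not strict, and let $G_\varepsilon$ and $\rho$ be as constructed in the proof of Theorem 3.2.*

*(i) Suppose $J$ has an eigenvalue off the imaginary axis. There is a $k>0$ such that, for each $\varepsilon\in(0,\rho]$ and Lebesgue almost every initial state of $G_\varepsilon$,*
$$\limsup_{t\to\infty}\|\alpha(t)-\alpha^*\|\ge k\varepsilon.$$

*(ii) Suppose $J$ has no eigenvalue on the imaginary axis. For almost every initial state within $\rho$ of $\alpha^*$, the total probability of the new actions does not converge to zero.*

**Proof.** *(i)* At $\alpha^*$, we have $z_h+\lambda_i\le-\varepsilon$ for every new action $h$. By Lipschitz continuity, there is a $k>0$ such that the target has supports $S_1,S_2$ within distance $k\varepsilon$ of $\alpha^*$. There the dynamic is (3).

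Since $J$ has trace zero, it has an eigenvalue with positive real part. The initial values of forward bounded solutions of (3) therefore form a proper subspace $X$. A solution that violates the asserted inequality lies in $\alpha^*+X$ at some integer time. Each time-$t$ map of the TPD has a Lipschitz inverse on its image. So the initial states of such solutions lie in a countable union of null sets.

*(ii)* Suppose that the probability of the new actions tends to zero. The $\omega$-limit set of the solution is invariant, so both the probabilities and the targets of the new actions vanish on it. It lies within $\rho_1$ of $\alpha^*$, so its targets have supports $S_1,S_2$.

The limit set thus consists of solutions of (3) that are bounded for all $t\in\mathbb R$. Since (3) has no imaginary eigenvalue, it equals $\{\alpha^*\}$. By (i), this happens only for a null set of initial states. $\square$

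### 4.2. Coordination games

In the $s\times s$ *pure coordination game*, both players earn $1$ if they choose the same action and $0$ otherwise. Let $\alpha^*$ be the uniform equilibrium. There are profiles with a higher common payoff arbitrarily close to $\alpha^*$. Hence, in the game itself, no dynamic along which that payoff is nondecreasing can attract a neighborhood of $\alpha^*$ to $\alpha^*$.

**Proposition 4.2.** *Let $s\ge2$. The uniform equilibrium of the $s\times s$ pure coordination game is stabilizable if and only if $s$ is odd. In that case, extensions with $4(s-1)$ new actions in total suffice, and extensions with fewer than $s$ do not.*

**Proof.** Identify $T_1$ with $T_2$. Then $J(v_1,v_2)=(v_2,v_1)$, so $\alpha^*$ is regular with index $(-1)^{s-1}$. Theorems 3.1 and 3.2 give the first two claims, since the construction can be carried out for $\alpha^*$ alone.

Now take any extension with at most $s-1$ new actions. For $v\in T_1$, the payoff to a new action $h$ at $\alpha^*+\tau(v,v)$ has the form $a_h+\tau f_h(v)$. Here $f_h$ is linear, and $a_h<1/s$ by domination.

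There is a unit vector $v$ with $f_h(v)\le0$ for all $h$. Indeed, $\dim T_1=s-1$, so the map $v\mapsto(f_h(v))_h$ either has a nontrivial kernel or is bijective.

For this $v$ and $0\le\tau\le1/(2s)$, formula (2) holds with $\lambda_i=-1/s$ and gives the target $\alpha^*+2\tau(v,v)$. Along this segment the TPD is therefore $\dot\tau=\tau$. Solutions starting arbitrarily close to $\alpha^*$ reach distance $1/(\sqrt2\,s)$ at arbitrarily late times. The requirement in Definition 3.1 thus fails for every smaller $\theta$. $\square$

## Appendix

The following lemma is a special case of a theorem of Sourour (1986). We include a proof for completeness.

**Lemma A.1.** *Let $M$ be a real $m\times m$ matrix with positive determinant that is not a negative multiple of $I$. Then $M$ is similar to a matrix whose leading principal minors are all positive.*

**Proof.** We use induction on $m$. The claim is clear if $M$ is scalar, and in particular if $m=1$. Otherwise, choose $v$ such that $v$ and $Mv$ are independent. In a basis that starts with $v$ and $Mv-v$,

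$$M=\begin{pmatrix}1&b^\top\\a&N\end{pmatrix},\qquad a\ne0.$$

The Schur complement $N-ab^\top$ has determinant $\det M>0$.

Suppose that it equals $-\chi I$ with $\chi>0$. Then $m\ge3$, so there is an $f\ne0$ with $f^\top a=0$. Replace $M$ by $Y^{-1}MY$, where $Y=\begin{pmatrix}1&f^\top\\0&I\end{pmatrix}$. The top left entry remains $1$, and the Schur complement becomes $-\chi(I+af^\top)$, which is not scalar.

We may thus apply the induction hypothesis to the Schur complement. A change of basis in the last $m-1$ coordinates makes its leading principal minors positive. The leading principal minors of $M$ are $1$ and those of the Schur complement. $\square$

**Proof of Proposition 2.2.** Write

$$J=\begin{pmatrix}0&J_{12}\\J_{21}&0\end{pmatrix},\qquad M=-J_{12}J_{21}:T_1\to T_1.$$

Then $\det M=\det J>0$. Once a basis of $T_1$ is fixed, the basis of $T_2$ can be chosen to make $J_{12}$ any prescribed invertible matrix. This determines $J_{21}=-J_{12}^{-1}M$.

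We take

$$\Omega=\begin{pmatrix}0&\Omega_0\\-\Omega_0^\top&0\end{pmatrix},\qquad D=\operatorname{diag}(D_1,D_2),\qquad H=\operatorname{diag}(H_1,H_2),$$

with blocks depending on a parameter $t>0$. The identity $J=\Omega D$ means that $J_{12}=\Omega_0D_2$ and $J_{21}=-\Omega_0^\top D_1$. It suffices to satisfy (i) in such a way that $D$, $H$ and $J-\Omega H$ tend to zero as $t\to\infty$.

CASE 1: $M$ is not a negative multiple of $I$. Choose the basis of $T_1$ by Lemma A.1. Gaussian elimination gives $M=XNY$, with $X$ unit lower triangular, $N$ positive diagonal, and $Y$ unit upper triangular. Put $O=XN^{1/2}$ and $D_0=(X^\top)^{-1}Y$. Then $M=OO^\top D_0$, and $D_0$ is unit upper triangular.

Choose $J_{12}=tO$, so that $J_{21}=-O^\top D_0/t$, and set

$$\Omega_0=t^2O,\qquad D_1=D_0/t^3,\qquad D_2=H_2=I/t,\qquad H_1=0.$$

Then $J=\Omega D$, and the only nonzero block of $J-\Omega H$ is $J_{21}$. All three required limits are zero.

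CASE 2: $M=-\chi I$ with $\chi>0$. Since $\det M>0$, the dimension $m$ is even. Taking direct sums, it suffices to treat $m=2$. Choose

$$J_{12}=\begin{pmatrix}1&2/t\\t&1\end{pmatrix},\qquad\text{so that}\qquad J_{21}=\chi\begin{pmatrix}-1&2/t\\t&-1\end{pmatrix}.$$

Set

$$\Omega_0=t\begin{pmatrix}1&-t\\t&-2t^2\end{pmatrix},\qquad D_1=\frac\chi t\begin{pmatrix}1&-3/t\\0&1/t^2\end{pmatrix},\qquad D_2=\frac1t\begin{pmatrix}1&3/t\\0&1/t^2\end{pmatrix},$$

$$H_2=\frac1t\begin{pmatrix}1&0\\0&-1/(2t^2)\end{pmatrix},\qquad H_1=\chi H_2.$$

Multiplication gives $\Omega_0D_2=J_{12}$ and $-\Omega_0^\top D_1=J_{21}$. The two nonzero blocks of $J-\Omega H$ are

$$J_{12}-\Omega_0H_2=\begin{pmatrix}0&3/(2t)\\0&0\end{pmatrix},\qquad J_{21}+\Omega_0^\top H_1=\chi\begin{pmatrix}0&3/(2t)\\0&0\end{pmatrix}.$$

Again $D$, $H$ and $J-\Omega H$ tend to zero. $\square$

## References

DEMICHELIS, S., GERMANO, F., (2000). On the indices of zeros of Nash fields. *Journal of Economic Theory* 94, 192–217.

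DEMICHELIS, S., RITZBERGER, K., (2003). From evolutionary to strategic stability. *Journal of Economic Theory* 113, 51–75.

DU, S., (2026). A note on learnable Nash equilibrium. arXiv:2606.22701.

FRIESZ, T., BERNSTEIN, D., MEHTA, N., TOBIN, R., GANJALIZADEH, S., (1994). Day-to-day dynamic network disequilibria and idealized traveler information systems. *Operations Research* 42, 1120–1136.

GOVINDAN, S., LARAKI, R., PAHL, L., (2023). On sustainable equilibria. *Journal of Economic Theory* 213, 105736. arXiv:2005.14094.

GRANAS, A., DUGUNDJI, J., (2003). *Fixed Point Theory*. Springer, New York.

GÜL, F., PEARCE, D., STACCHETTI, E., (1993). A bound on the proportion of pure strategy equilibria in generic games. *Mathematics of Operations Research* 18, 548–552.

HART, S., MAS-COLELL, A., (2003). Uncoupled dynamics do not lead to Nash equilibrium. *American Economic Review* 93, 1830–1836.

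HOFBAUER, J., SANDHOLM, W., (2011). Survival of dominated strategies under evolutionary dynamics. *Theoretical Economics* 6, 341–377.

KIM, C., WONG, K.-C., (2010). Long-run equilibria with dominated strategies. *Games and Economic Behavior* 68, 242–254.

MERTIKOPOULOS, P., SANDHOLM, W., (2016). Learning in games via reinforcement and regularization. *Mathematics of Operations Research* 41, 1297–1324.

MILLER, K., FUMAROLA, F., (2012). Mathematical equivalence of two common forms of firing rate models of neural networks. *Neural Computation* 24, 25–31.

MYATT, D., WALLACE, C., (2000). Dominated strategies and equilibrium selection. Working paper, Nuffield College, Oxford.

SANDHOLM, W., (2005). Excess payoff dynamics and other well-behaved evolutionary dynamics. *Journal of Economic Theory* 124, 149–170.

SOUROUR, A., (1986). A factorization theorem for matrices. *Linear and Multilinear Algebra* 19, 141–147.

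TOONSI, S., SHAMMA, J., (2026). Higher-order uncoupled learning dynamics and Nash equilibrium. arXiv:2506.10874, version of May 2026.

TSAKAS, E., VOORNEVELD, M., (2009). The target projection dynamic. *Games and Economic Behavior* 67, 708–719.

VON SCHEMDE, A., VON STENGEL, B., (2008). Strategic characterization of the index of an equilibrium. In: *Algorithmic Game Theory (SAGT 2008)*, Lecture Notes in Computer Science 4997, Springer, 242–254.
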